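# Identifiability of Marginals of Kronecker Product Models

Claude

*Autonomous unpublished manuscript*

### Recovering interacting hidden variables from a visible distribution

**Abstract.** We ask when the visible marginal of an exponential family determines its hidden part, allowing interactions within both parts. For Kronecker product models we show that mixtures are the worst case. They have the smallest dimension, and a packing condition on the visible factor makes the parameters and the hidden factor itself identifiable, for all hidden factors of a given rank. We then treat all hierarchical models of bounded order and alphabet size in which every hidden variable interacts with every visible one. Let $d$ be the dimension of the space of sufficient statistics, and let the number $N$ of visible states be large. If $d\le(1-\varepsilon)N$, a generic marginal determines the joint distribution up to relabeling. For almost every reference measure on the hidden states the threshold is exact: the model always has the expected dimension, it is identifiable if $d<N$, and it is not identifiable if $d>N$.

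*Keywords:* generic identifiability, Kronecker product, hierarchical model, conductor, secant variety, Boltzmann machine

*MSC2020:* 62R01, 14N07

## 1 Introduction

Summing out hidden variables is a standard way of making an exponential family more flexible. Latent class models, Boltzmann machines and log-linear models with latent factors all arise in this way. Montúfar and Morton [16] treated many such models at once as Kronecker product models, whose sufficient statistics form a product $A\otimes B$ of a visible and a hidden matrix. They computed the dimension under ball packing and covering conditions, and for all binary restricted Boltzmann machines.

The question behind these computations, going back to [11], is whether the hidden part can be recovered from the visible distribution. The dimension only decides whether the candidates are isolated. Uniqueness is usually derived from Kruskal's theorem [3, 15, 17]. For instance, mixtures of $r$ product distributions on $n$ bits are generically identifiable if $n\ge2\lceil\log_2r\rceil+1$ [3]. For $n\ge5$, secant geometry improves this to $r\le\lfloor2^n/(n+1)\rfloor-1$ [7]. These arguments need conditionally independent visible variables, and they count hidden states, which can be exponentially more numerous than the parameters. The results in [4, 11, 13, 16] avoid counting hidden states, but they concern dimension and local identifiability.

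We prove global identifiability in terms of the number of parameters, in three settings.

The first is that of Kronecker products with arbitrary factors. We show that the dimension is at least that of the mixture with $\operatorname{rank}B$ components, which answers a question in [16]. A packing condition on $A$ then implies that a generic marginal determines both the parameters and $B$ (Theorem 13).

The second is that of hierarchical models of bounded order and alphabet size that contain all visible–hidden edges. All other interactions are arbitrary. These models are identifiable up to a fraction $1-\varepsilon$ of the parameter counting bound, even against other such models with no more parameters (Theorem 21).

In the third setting the reference measure on the hidden states is fixed and generic. Then the $\varepsilon$ can be removed, and one spare equation suffices (Theorem 24). For the uniform reference measure the last $\varepsilon$ fraction of the range remains open.

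Our starting point is that two parameters with the same generic marginal have the same tangent space. This observation also underlies the stress criteria for global rigidity [10, 14] and the contact locus criteria for tensors [9]. In a Kronecker product model the tangent space is the entrywise product of the row span of $A$ with a space of hidden moments. We recover the second factor by dividing by the first. To show that this division is exact, we pass to limits of large parameters, in the spirit of [12, 16].

The sections are arranged as follows. Section 2 defines the models. Section 3 turns the division into a criterion for identifiability. Section 4 compares Kronecker products with mixtures, and Section 5 treats arbitrary visible factors. Section 6 proves an interpolation result, which Section 7 applies to hierarchical models. Section 8 obtains the exact threshold by exchanging the hidden and visible variables. Section 9 lists open problems.

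## 2 Families with Hidden Variables

Let $X$ and $Y$ be finite sets of visible and hidden states. Functions on $X$ or $Y$ are also regarded as functions on $X\times Y$. Products and exponentials are entrywise.

**Definition 1.** A *family* is a linear subspace $F\subseteq\mathbb R^{X\times Y}$ containing the constants, together with reference weights $\rho\colon Y\to\mathbb R\setminus\{0\}$. Its marginal map, Jacobian and tangent space at $f\in F$ are
$$\Phi(f)=\sum_y\rho(y)e^{f(\cdot,y)},\qquad J_fu=\sum_y\rho(y)\,u(\cdot,y)\,e^{f(\cdot,y)},\qquad T_f=J_f(F).$$

For $\rho>0$ the normalized vectors $\Phi(f)$ form the marginal model $\mathcal M_F$, of dimension $\max_f\dim T_f-1$. Normalization only adds a constant to $f$, so we work with $\Phi$. The models of [16] have $\rho=1$, with $F$ the row span of the sufficient statistics matrix. Signed weights are needed only inside the proof of Theorem 23.

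**Definition 2.** A *relabeling* is a bijection $\tau\colon X\times Y'\to X\times Y$ of the form $(x,y')\mapsto(x,\tau_xy')$. A family $F$ is *identifiable against* a family $F'$ on $X\times Y'$ if the following holds for almost every $f\in F$. Whenever $\Phi'(f')=\Phi(f)$ with $f'\in F'$, there is a relabeling with
$$\rho'e^{f'}=(\rho e^f)\circ\tau\qquad\text{and}\qquad F'=F\circ\tau.$$
It is *identifiable* if it is identifiable against itself.

Countably many competitors $F'$ can be handled with one null set. If $J_f$ is nowhere injective, for instance if $\dim F>|X|$, then generic fibers have positive dimension and $F$ is not identifiable.

Suppose $X=X_1\times\cdots\times X_n$ with $X_i=\{0,\dots,|X_i|-1\}$. For $\lambda\subseteq[n]$, let $U_\lambda$ be the span of the indicators $1[x_\lambda=z]$ where $z$ has no zero entry. Its dimension is $u_\lambda=\prod_{i\in\lambda}(|X_i|-1)$. A simplicial complex $\Lambda$ defines the hierarchical space
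$$V_\Lambda=\sum_{\lambda\in\Lambda}\mathbb R^{X_\lambda}=\bigoplus_{\lambda\in\Lambda}U_\lambda.$$
We write $V_k$ when $\Lambda$ consists of all sets of size at most $k$.

**Definition 3.** We consider two kinds of families.

- A *Kronecker family* is $F=L\otimes H$, where $L$ and $H$ are the row spans of matrices $A$ and $B$ of full row ranks $a\ge2$ and $b$. Both matrices have distinct columns, and both spans contain the constants. Its model is $\mathcal M_{A\otimes B}$.
- A *coupled family of order $k$* is $F=\sum_{|\lambda|\le k}\mathbb R^{X_\lambda}\otimes H_\lambda$, with subspaces $H_\lambda\subseteq\mathbb R^Y$, such that $V_1\otimes\beta\subseteq F$ for some injective $\beta\in\mathbb R^Y$.

In the first case a generic $\beta\in H$ is injective. In the second case we may assume that $H_\lambda\supseteq H_\mu$ for $\lambda\subseteq\mu$, and we set $H_\lambda=0$ for $|\lambda|>k$. Then $F=\bigoplus_\lambda U_\lambda\otimes H_\lambda$. A hierarchical model on visible and hidden variables is coupled of order $k$ if it contains all visible–hidden edges and each face has at most $k$ visible vertices.

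## 3 The Conductor of the Tangent Space

This section reduces identifiability to linear algebra at a single parameter. Let $L\subseteq\mathbb R^X$ be a subspace containing the constants, and let $L^j$ be the span of its $j$-fold products. The *conductor* of a subspace $P$ of $\mathbb R^X$ or $\mathbb R^{X\times Y}$ is
$$P:L=\{w : Lw\subseteq P\}.$$
Since $J_f$ commutes with multiplication by functions of $x$, we always have $J_f(F:L)\subseteq T_f:L$.

**Definition 4.** A family $F$ is *$L$-regular* at $f$ if $J_f$ is injective and $T_f:L=J_f(F:L)$.

**Lemma 5.**

1. If linear maps $J^s\colon F\to\mathbb R^X$ converge to an injective map $J^\infty$, then eventually $J^s$ is injective and $\dim(J^sF:L)\le\dim(J^\infty F:L)$.
2. Suppose $J$ depends analytically on a vector parameter and is injective somewhere. Then on an open set of full measure, $J$ is injective and $\dim(JF:L)$ takes its least value among the injective members. In particular, regularity at one parameter implies regularity on such a set.
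3. If $f\in F\subseteq G$ and $G$ is $L$-regular at $f$, then so is $F$.

*Proof.* Let $\ell_1,\dots,\ell_a$ be a basis of $L$. For injective $J$, the conductor of its image is isomorphic to the kernel of
$$(u,u_1,\dots,u_a)\mapsto(Ju_i-\ell_iJu)_i.$$
The first two items follow by considering minors. For the third, suppose $J_fu_i=\ell_iJ_fu$ with $u,u_i\in F$. Regularity of $G$ gives $u\in G:L$, and injectivity gives $\ell_iu=u_i\in F$. ∎

**Lemma 6.** Let $Z$ be an analytic subset of an open set in $\mathbb R^d\times\mathbb R^{d'}$. For almost every $v\in\mathbb R^d$, each point $(v,v')\in Z$ lies on the graph of an analytic map that is defined near $v$ and whose graph is contained in $Z$.

*Proof.* The set $Z$ is a countable union of analytic submanifolds [5]. By Sard's theorem, almost every $v$ is a regular value of the projection from each of them. A submersion has a local section through each point. ∎

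**Theorem 7.** Let $F$ and $F'$ be families with $\dim F'\le\dim F$. Suppose that

- $F$ is $L$-regular at some parameter, and $F'$ is $L'$-regular at some parameter;
- $F:L^j=0$ and $F':L'^j=0$ for some $j$;
- $L'\otimes\beta\subseteq F$ and $L\otimes\beta'\subseteq F'$ for some injective $\beta\in\mathbb R^Y$ and $\beta'\in\mathbb R^{Y'}$.

Then $F$ is identifiable against $F'$.

*Proof.* Apply Lemma 6 to $\{(f,f'):\Phi(f)=\Phi'(f')\}$. Take a regular $f_0$ outside the exceptional set, and any $f_0'$ with the same marginal. There is an analytic map $\varphi$ near $f_0$ with $\varphi(f_0)=f_0'$ and $\Phi'\circ\varphi=\Phi$. Then $J_f=J'_{\varphi(f)}\circ d\varphi$, so $d\varphi$ is injective at $f_0$. Hence $\dim F'=\dim F$, and $\varphi$ is a diffeomorphism on a connected neighborhood $O$ of $f_0$.

On a dense open subset of $O$, both $f$ and $\varphi(f)$ are regular, and their tangent spaces coincide. We work on this subset.

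We have $J'(\partial_\beta\varphi)=J\beta$, and this vector lies in $T_f:L'$. Regularity of $F'$ gives $\partial_\beta\varphi\in F':L'$. For $\ell\in L'$, the elements $\ell\,\partial_\beta\varphi$ and $\partial_{\ell\beta}\varphi$ of $F'$ have the same image $\ell J\beta$. Therefore
$$\partial_{\ell\beta}\varphi=\ell\,\partial_\beta\varphi.$$
Partial derivatives commute, so for all $\ell_1,\dots,\ell_j\in L'$,
$$\ell_1\cdots\ell_j\,\partial_\beta^j\varphi=\partial_{\ell_1\beta}\cdots\partial_{\ell_j\beta}\varphi\in F'.$$
It follows that $\partial_\beta^j\varphi=0$. Thus, for small $t$,
$$\varphi(f+t\beta)(x,y')=\varphi(f)(x,y')+P_{x,y'}(t),$$
where each $P_{x,y'}$ is a polynomial vanishing at zero. For each $x$ we obtain
$$\sum_y\rho(y)e^{f(x,y)}\,e^{t\beta(y)}=\sum_{y'}\rho'(y')e^{\varphi(f)(x,y')}\,e^{P_{x,y'}(t)}.$$
This identity extends to all real $t$. Exponentials of distinct real polynomials vanishing at zero are linearly independent, because they have different rates of growth. Hence each of the $|Y|$ distinct polynomials $t\beta(y)$ occurs among the $P_{x,y'}$, and $|Y|\le|Y'|$.

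The same argument for $\varphi^{-1}$ gives $|Y'|\le|Y|$. The terms of the two sums therefore match bijectively, and $\rho'e^{\varphi(f)}=(\rho e^f)\circ\tau$ for some relabeling $\tau$.

There are finitely many relabelings, so one of them works on a set of positive measure. By analyticity it works on all of $O$, including at $f_0$. Differentiating the identity gives $F'=F\circ\tau$. ∎

## 4 Mixture Models as Limits

To verify regularity we first send a hidden bias to infinity. This extends the argument used for restricted Boltzmann machines in [16].

Fix an injective $\beta\in\mathbb R^Y$. The *leading point* of a nonzero $h\in\mathbb R^Y$ is the point of its support where $\beta$ is largest. Let $\operatorname{lead}H$ be the set of leading points of a subspace $H$. It grows with $H$, and by Gaussian elimination the restriction $H\to\mathbb R^{\operatorname{lead}H}$ is an isomorphism.

**Lemma 8.** Let $F=\bigoplus_\lambda U_\lambda\otimes H_\lambda$ contain $\beta$, where the $U_\lambda$ are any independent subspaces of $\mathbb R^X$. For $f\in F$ put
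$$P_y=\bigoplus_{\lambda\,:\,y\in\operatorname{lead}H_\lambda}U_\lambda,\qquad T^\infty=\sum_yP_y\,e^{f(\cdot,y)}.$$
For large $s$ we have $\dim T_{f+s\beta}\ge\dim T^\infty$. If the last sum is direct and $\dim(T^\infty:L)\le\dim(F:L)$, then $F$ is $L$-regular at $f+s\beta$ for large $s$.

*Proof.* Choose a basis of each $H_\lambda$ with distinct leading points. If a basis element $h$ has leading point $y$ and $v\in U_\lambda$, then
$$\frac{e^{-s\beta(y)}}{\rho(y)h(y)}\,J_{f+s\beta}(v\otimes h)\longrightarrow v\,e^{f(\cdot,y)}.$$
Both claims follow from semicontinuity of rank and Lemma 5. ∎

**Theorem 9.** Let $L\otimes H$ be a Kronecker family, and let $I_b$ be the identity matrix.

- We have $\dim\mathcal M_{A\otimes B}\ge\dim\mathcal M_{A\otimes I_b}$.
- Suppose that for some $p_1,\dots,p_b\in\exp(L)$ the sum $\sum_jLp_j$ is direct and its conductor is spanned by the $p_j$. Then $L\otimes H$ is $L$-regular at some parameter.

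*Proof.* In Lemma 8 we have $P_y=L$ at the $b$ points of $\operatorname{lead}H$, and $P_y=0$ elsewhere. At those points $f(\cdot,y)\in L$ can be chosen freely. Hence $T^\infty$ ranges over all spaces $\sum_jLp_j$, which are the tangent spaces of the mixture. For the second item, note also that $H\subseteq F:L$. ∎

Mixtures of $b$ product distributions on $n$ bits have the expected dimension unless $(n,b)=(4,3)$ [8]. This has the following consequence.

**Corollary 10.** If $L=V_1(\{0,1\}^n)$ and $(n,b)\ne(4,3)$, then $\dim\mathcal M_{A\otimes B}=\min\{2^n,(n+1)b\}-1$ for every $B$ of rank $b$.

The first item of Theorem 9 was proved for independent binary hidden variables in [16]. A corresponding bound for Hadamard products of secant varieties of toric varieties appears in [4].

## 5 Arbitrary Visible Factors

We now give a combinatorial condition for the second item of Theorem 9. It requires no product structure on $X$.

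**Definition 11.** A set $S\subseteq X$ is *rigid* if the only matrices having every $A_x$, $x\in S$, as an eigenvector are the scalar ones. Let $\nu(A)$ be the largest total of nonnegative weights on rigid sets such that each $x$ is covered with weight at most one.

For example, a basis together with a column having no zero coordinate in that basis is rigid. The next proof adapts the stationarity argument for secant varieties of Ådlandsvik [2] and of Taveira Blomenhofer and Casarotti [6].

**Lemma 12.** If $\nu(A)\ge b+a^2$, then for generic $p_1,\dots,p_b\in\exp(L)$ the sum $\sum_jLp_j$ is direct and its conductor is spanned by the $p_j$.

*Proof.* Let $E=\bigoplus_x\mathbb R^a/\mathbb RA_x$. Define $\pi(G)=(GA_x\bmod A_x)_x$ for $a\times a$ matrices $G$. The kernel of $\pi$ consists of the scalars. Let $U$ be its image.

The group $\exp(L)$ acts on $E$ by scaling the summands, through pairwise distinct characters. For $p=(p_1,\dots,p_i)$ put $S(p)=\sum_jp_jU$. Let $\delta_i$ be the generic dimension of $U\cap S(p)$. We claim that $\delta_{b-1}=0$.

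Suppose not. The sequence $\delta_i$ is nondecreasing and less than $a^2$, so $\delta_i=\delta_{i+1}>0$ for some $i<b+a^2$. Then $U\cap S(p)$ is unchanged if we append a generic entry to $p$ and drop an old one. After $i$ such exchanges all entries are new. Hence $U\cap S(p)$ equals a fixed space $U'\ne0$ for almost all $p$. By translation,
$$p_0U\cap S(p)=p_0U'\quad\text{for almost all }(p_0,p).\tag{1}$$
So almost every $S(p)$ contains the span $E'$ of all translates of $U'$. Since the characters are distinct, $E'=\bigoplus_xU'_x$, where $U'_x$ is the projection of $U'$ to the summand $x$.

Take generic $(p_0,p)$ and write an element of $E'$ as $\sum_jp_jv_j$ with $v_j\in U$. Let $p^{(j)}$ be $p$ with $p_j$ replaced by $p_0$. The space $S(p^{(j)})$ contains $E'$ and all the other terms, so it contains $p_jv_j$. By (1), $v_j\in U'$. Therefore
$$\sum_x\dim U'_x=\dim E'\le i\dim U'.$$
On the other hand, $U'$ injects into the summands indexed by any rigid set. Summing with the weights of Definition 11 gives $\sum_x\dim U'_x\ge\nu(A)\dim U'$. This contradicts $i<b+a^2$ and proves the claim.

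Thus $b$ generic translates of $U$ are independent. In other words, $\sum_jp_j\pi(G_j)=0$ forces every $G_j$ to be scalar.

If $w$ lies in the conductor, then $w(x)A_x=\sum_jp_j(x)G_jA_x$ for some matrices $G_j$. These must be scalar, so $w$ is a combination of the $p_j$. Finally, a relation $\sum_j(\theta_j^\top A)p_j=0$ forces each matrix $e_1\theta_j^\top$ to be scalar. Since $a\ge2$, all $\theta_j$ vanish. ∎

**Theorem 13.** Let $L\otimes H$ be a Kronecker family.

- If $\nu(A)\ge b+a^2$, it is identifiable against every Kronecker family $L\otimes H'$ with $\dim H'\le b$. The relabelings do not depend on $x$. Thus $B$ is determined up to column permutations and invertible row operations.
- If the columns of $A$ do not contain $b$ disjoint bases, it is not identifiable.

*Proof.* Lemma 12 and Theorem 9 show that both families are $L$-regular. A function $g\in L:L$ satisfies $g(x)A_x=GA_x$ for some matrix $G$, so it is constant by rigidity. Hence $(L\otimes H):L=H$ and $(L\otimes H):L^2=0$, and likewise for $H'$. Theorem 7 applies. A relabeling preserves conductors, so $H\circ\tau=H'$. Since $H$ contains an injective function, $\tau_x$ is independent of $x$.

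For the second item, the rows of $J_f$ have the form $A_x\otimes w_x$ with $w_x\in\mathbb R^b$. Laplace expansion of a nonzero $ab\times ab$ minor along its $b$ column blocks would produce $b$ disjoint bases. So $J_f$ is never injective. ∎

**Corollary 14.** Let $L=V_k(\{0,1\}^n)$ with $1\le k<n$. The first item of Theorem 13 applies whenever $b\le 2^n/(a+1)-a^2$. Identifiability fails if $b>2^n/a$.

*Proof.* The columns indexed by the states $1_\lambda$ with $|\lambda|\le k$ form a basis. By Möbius inversion, the column of the all-ones state has the nonzero coordinates
$$(-1)^{k-|\lambda|}\binom{n-|\lambda|-1}{k-|\lambda|}.$$
This gives a rigid set of size $a+1$. Give each of its $2^n$ translates the weight $1/(a+1)$. ∎

For $n=20$ and $k=1$, this covers every hidden factor of rank at most $47{,}221$, while counting parameters allows at most $49{,}932$. For mixtures with $k=1$, the bound in [7] is sharper.

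## 6 Slicings of a Line

In a general coupled family, the exponentials in Lemma 8 cannot be chosen independently. We will use $f=\alpha\otimes\beta$, which places them on the single curve $t\mapsto e^{t\alpha}$. This section shows that little is lost by doing so.

Fix $q$, $k$ and $0<\varepsilon<1/4$. All variables have between $2$ and $q$ states. We merge $n_1$ of them into a variable with state set $X_0$, and put $L=V_1(X_0)$. The number $n_1$ is chosen in Lemma 16. The remaining variables are numbered $1,2,\dots$, and $X^j=X_0\times X_1\times\cdots\times X_j$. The symbol $V_1$ always refers to the original, unmerged variables.

**Definition 15.** A *configuration* $R$ on $X^j$ is a finite set of real numbers $t$, each with a simplicial complex $\Lambda_t$ on $\{0,\dots,j\}$ whose faces have size at most $k$. A point is *simple* if $\Lambda_t=\{\emptyset\}$. Points whose complex has no faces are discarded. The configuration is *good* if, for some $\alpha\in V_1(X^j)$, the sum
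$$T_\alpha(R)=\sum_tV_{\Lambda_t}e^{t\alpha}$$
is direct and $T_\alpha(R):L=\sum_t(V_{\Lambda_t}:L)e^{t\alpha}$.

The inclusion $\supseteq$ always holds. By Lemma 5, almost every $\alpha$ works if one does. Both conditions are unchanged if all spaces are multiplied by a common positive function.

**Lemma 16.** There is $n_1>k$, depending only on $\varepsilon,q,k$, such that every configuration on $X_0$ consisting of at most $\lceil(1-\varepsilon)|X_0|\rceil$ simple points is good.

*Proof.* Fix an integer $c>2/\varepsilon$. By Lemma 25 in the Appendix, for large $n_1$ there is an injective $\alpha\in L$ with the following property. In the order given by $\alpha$, there are $(1/c-o(1))|X_0|$ disjoint blocks of $c$ consecutive states whose evaluation functionals on $L$ are linearly independent.

Subconfigurations of good configurations of simple points are good. We may therefore add points until there are exactly $c-1$ for each block. Assign them to the blocks in increasing order. In a block $x_1,\dots,x_c$, give the $i$th point the pair $\{x_i,x_{i+1}\}$. Let $X^\circ$ be the union of the blocks.

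A convex piecewise linear function with given increasing slopes can have any increasing sequence of breakpoints. Place breakpoints at $\alpha(x_2),\dots,\alpha(x_{c-1})$ in each block, and one strictly between successive blocks. We obtain $\psi(z)=\max_t(tz-\gamma_t)$ such that, for $x\in X^\circ$, the line of slope $t$ is maximal at $\alpha(x)$ exactly when $x$ belongs to its pair. On $X^\circ$,
$$e^{s(t\alpha-\gamma_t-\psi(\alpha))}\longrightarrow\delta_{x_i}+\delta_{x_{i+1}}\qquad(s\to\infty).$$

These limits are independent. They span the space defined by $\sum_i(-1)^iw(x_i)=0$ on each block. An element of its conductor satisfies $\sum_i(-1)^iw(x_i)\ell(x_i)=0$ for all $\ell\in L$, so it vanishes.

By Lemma 5, for large $s$ the functions $e^{ts\alpha}$ are independent on $X^\circ$, and their span there has zero conductor. The same then holds on $X_0$. ∎

The next step is a version, for points on a line, of the splitting of Abo, Ottaviani and Peterson [1]. Write $\Lambda\setminus j$ for the deletion of the vertex $j$ and $\Lambda/j$ for its link.

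**Lemma 17.** Let $R$ be a configuration on $X^j$ with $j\ge1$. Cut the line into consecutive intervals $I_\xi$, $\xi\in X_j$, at points outside $R$. Define $R_\xi$ on $X^{j-1}$ by giving $t$ the complex $\Lambda_t\setminus j$ if $t\in I_\xi$, and $\Lambda_t/j$ otherwise. If every $R_\xi$ is good, then $R$ is good.

*Proof.* Choose one $\alpha'$ that works for all $R_\xi$. Let $z_1<z_2<\cdots$ be the cut points. Put $\alpha=\alpha'+sx_j$, and multiply all spaces by $\exp(-s\sum_{i\le x_j}z_i)$. Then $e^{t\alpha}$ becomes $e^{t\alpha'}\otimes g_t$, where
$$g_t(\eta)=\exp\Big(s\sum_{i\le\eta}(t-z_i)\Big).$$
For $t\in I_\xi$, we have $g_t/g_t(\xi)\to\delta_\xi$. The space attached to $t$ is
$$\big(V_{\Lambda_t\setminus j}\,e^{t\alpha'}\otimes g_t\big)\ \oplus\ \bigoplus_{\eta\ne\xi}V_{\Lambda_t/j}\,e^{t\alpha'}\otimes\delta_\eta.\tag{2}$$
After rescaling, bases of these spaces converge to a basis of $\bigoplus_\xi T_{\alpha'}(R_\xi)\otimes\delta_\xi$.

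Since $L$ does not involve $x_j$, the conductor of this limit is computed separately for each $\xi$. Its dimension is
$$\sum_t\Big[\dim(V_{\Lambda_t\setminus j}:L)+(|X_j|-1)\dim(V_{\Lambda_t/j}:L)\Big].$$
By (2), this equals $\sum_t\dim(V_{\Lambda_t}:L)$. Apply Lemma 5. ∎

We record two consequences.

First, a configuration with at most $c$ points is good if $j\ge c(k+1)$. To see this, give each point a cost of one plus its largest face size. A configuration with at most one point is good. Otherwise, a cut separating two points lowers the total cost in every $R_\xi$. By induction, total cost at most $j$ suffices.

Second, Lemma 17 can be iterated along the last $g$ variables, using any division of the line into $|X^j|/|X^{j-g}|$ intervals. This produces one configuration on $X^{j-g}$ for each interval, which we call a *leaf*. Every point outside that interval has had its complex replaced by a link at least once. If it was simple it disappears, and otherwise its largest face size drops.

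**Lemma 18.** For every $0<\gamma<1-\varepsilon$ and every $c$, the following holds for all large $j$. A configuration on $X^j$ with at most $c$ non-simple points and at most $\gamma|X^j|$ simple points is good.

*Proof.* We use induction on a bound $r$ for the face sizes, for all $\gamma$ at once. If $r=0$, split down to $X_0$ with at most $\lceil\gamma|X_0|\rceil$ points in each interval, and apply Lemma 16.

Let $r\ge1$. Choose $\gamma<\gamma'<\gamma''<1-\varepsilon$, and choose $g$ with $2^g(1-\gamma/\gamma')\ge2c+1$. Put each non-simple point alone in an interval. Divide the remaining runs into intervals of at most $\lceil\gamma'|X^{j-g}|\rceil$ points. This takes at most
$$2c+1+\frac{\gamma}{\gamma'}\,\frac{|X^j|}{|X^{j-g}|}\le\frac{|X^j|}{|X^{j-g}|}$$
intervals. Add intervals without points as needed.

The leaf of a non-simple point has at most $c$ points, so it is good for large $j$. Every other leaf has faces of size at most $r-1$ and at most $c$ non-simple points. For large $j$ it has at most $\gamma'|X^{j-g}|+c+1\le\gamma''|X^{j-g}|$ simple points. It is good by induction. ∎

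Define $|R|=\sum_t\sum_{\lambda\in\Lambda_t}u_\lambda$. Let $|R|_h$ be the part of this sum over the faces that meet $\{0,\dots,h\}$.

**Proposition 19.** There are $h$ and $M$, depending only on $\varepsilon,q,k$, such that a configuration on $X^j$ with $j\ge h$ is good whenever
$$|R|+M|R|_h\le(1-3\varepsilon)|X^j|.$$

*Proof.* Put $C=\sum_{i\ge0}(qi+1)^k2^{-i}$ and $\delta=\varepsilon/C$. Choose $h$ so that $\delta2^h\ge1$ and Lemma 18 holds on $X^h$ with $\gamma=1-2\varepsilon$ and $c=\lceil1/\delta\rceil$. Put $\mu=\delta|X^h|$ and $M=q^{n_1+h}$, so that $1\le\mu\le M$.

For a complex on $\{0,\dots,j\}$ define
$$\operatorname{wt}\Lambda=\sum_{\lambda\in\Lambda,\ \lambda\subseteq\{h+1,\dots,j\}}u_\lambda\mu_\lambda.$$
Here $\mu_\lambda=\mu$ if $\lambda\cup\{i\}\in\Lambda$ for some $i\le h$, and $\mu_\lambda=1$ otherwise. The weight is monotone in $\Lambda$ and is at most $\mu(q(j-h)+1)^k$. For $j>h$ it satisfies
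$$\operatorname{wt}\Lambda=\operatorname{wt}(\Lambda\setminus j)+(|X_j|-1)\operatorname{wt}(\Lambda/j).$$
The total weight of $R$ is at most $|R|+M|R|_h$.

In Lemma 17, the weight of $R_\xi$ is a common term plus the nonnegative increments $\operatorname{wt}(\Lambda_t\setminus j)-\operatorname{wt}(\Lambda_t/j)$ of the points in $I_\xi$. Cutting greedily, we can make each interval exceed its equal share by at most one increment. With $i=j-1-h$, this gives
$$\frac{\operatorname{wt}R_\xi}{|X^{j-1}|}\le\frac{\operatorname{wt}R}{|X^j|}+\delta\,(qi+1)^k2^{-i}.$$

Repeat down to $X^h$. The errors sum to at most $\varepsilon$, so each resulting configuration has weight at most $(1-2\varepsilon)|X^h|$. On $X^h$, simple points have weight $1$ and all others have weight $\delta|X^h|$. Thus Lemma 18 applies to each of these configurations. ∎

## 7 Coupled Hierarchical Models are Identifiable

We now combine the two limits. The variables in $X_0$ are chosen so that few parameters involve them.

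**Proposition 20.** For all $\varepsilon>0$, $q$ and $k$ there is $n_0(\varepsilon,q,k)$ with the following property. Let $n\ge n_0$ and $2\le|X_i|\le q$. Let $F$ be coupled of order $k$, with any reference weights and with $d=\dim F\le(1-\varepsilon)|X|$. Let $\beta$ be any injective function with $V_1\otimes\beta\subseteq F$. Then there are $L\subseteq V_1$ and $\alpha\in V_1$ such that $F$ is $L$-regular at $\alpha\otimes\beta$ and $F:L^{k+1}=0$.

*Proof.* Take $n_1,h,M$ from Section 6 for $\varepsilon/4$. Put $d_i=\sum_{\lambda\ni i}u_\lambda\dim H_\lambda$. Since $\sum_id_i\le kd$, some set $S$ of $n_1+h$ variables satisfies
$$\sum_{i\in S}d_i\le(n_1+h)kd/n.$$
Merge a subset $I\subseteq S$ of size $n_1$ into $X_0$, and number the rest of $S$ by $1,\dots,h$. Put $L=V_1(X_0)$.

For a set $\lambda$ of unmerged variables, define
$$\tilde H_\lambda=H_\lambda,\qquad\tilde H_{\lambda\cup\{0\}}=\sum_{i\in I}H_{\lambda\cup\{i\}}.$$
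These spaces decrease with their index and define a family $G=\bigoplus_\lambda U_\lambda\otimes\tilde H_\lambda$ containing $F$. Give the number $\beta(y)$ the complex $\Lambda_y=\{\lambda:y\in\operatorname{lead}\tilde H_\lambda\}$. The resulting configuration satisfies
$$|R|_h\le q^{n_1}\sum_{i\in S}d_i,\qquad|R|\le d+|R|_h.$$
Thus $|R|+M|R|_h\le(1+O(1/n))d$, and $R$ is good for large $n$ by Proposition 19.

For $G$ and $f=\alpha\otimes\beta$, the limit space of Lemma 8 is $T_\alpha(R)$. We have $V_\Lambda:L=\mathbb R^{X_0}\otimes V_{\Lambda/0}$. Hence, for suitable $\alpha$,
$$\dim(T_\alpha(R):L)=|X_0|\sum_{\lambda\not\ni0}u_\lambda\dim\tilde H_{\lambda\cup\{0\}}\le\dim(G:L).$$
The inequality holds because $G:L$ contains every $\mathbb R^{X_0}\otimes U_\lambda\otimes\tilde H_{\lambda\cup\{0\}}$. By Lemma 8, $G$ is regular at $(\alpha+s)\otimes\beta$ for large $s$. By Lemma 5, so is $F$.

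Finally, $L^{k+1}$ contains all functions of any $k+1$ variables from $I$. Suppose $w\in F:L^{k+1}$ and $w(z,y)\ne0$. Multiply $w(\cdot,y)$ by the indicator that those variables agree with $z$, and fix the other variables at $z$. The result is a nonzero point mass on $k+1$ variables that lies in $V_k$. This is impossible, since all mixed differences in $k+1$ variables vanish on $V_k$. ∎

**Theorem 21.** Let $n\ge n_0(\varepsilon,q,k)$ and $2\le|X_i|\le q$. Let $F$ be coupled of order $k$, with any finite set of hidden states and any reference weights.

- If $\dim F\le(1-\varepsilon)|X|$, then $F$ is identifiable against every coupled family $F'$ of order $k$ with $\dim F'\le\dim F$.
- If $\dim F>|X|$, then $F$ is not identifiable.

*Proof.* Apply Proposition 20 to $F$ and $F'$. Since $L,L'\subseteq V_1$, all hypotheses of Theorem 7 hold. The second item was noted after Definition 2. ∎

Two binary cases illustrate the theorem.

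**Corollary 22.** Let $X=\{0,1\}^n$, $Y=\{0,1\}^m$ and $\rho=1$, with $n$ large in terms of $\varepsilon$.

- A Boltzmann machine with all visible–hidden edges and arbitrary edges within each part is identifiable if $m\le(\sqrt2-\varepsilon)2^{n/2}$. The fully connected machine is not identifiable if $m\ge\sqrt2\cdot2^{n/2}$.
- The family $V_1(X)\otimes V_1(Y)+\mathbb R^Y$, which describes logistic responses to $m$ hidden bits with an arbitrary positive joint distribution, is identifiable if and only if $n\ge m+1$.

In both cases the relabelings are permutations and flips of hidden units.

*Proof.* The first family has dimension at most $1+\binom{n+m+1}{2}$, with equality when it is fully connected. The second has dimension $2^m+n(m+1)$. Apply Theorem 21.

In both cases $F:V_1(X)$ consists of affine functions of $(x,y)$ and contains each $y_j$. Hence $y_j\circ\tau=v(x)+h(y)$ with $h$ affine. Its average over $y$ is $1/2$ for each $x$, so $v$ is constant. A nonconstant affine function on a cube with values in $\{0,1\}$ is a coordinate or its complement. ∎

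For comparison, the Kruskal bound of [3] for $2^m$ latent classes requires $n\ge2m+1$.

## 8 Exchanging Hidden and Visible Variables

The two factors of a Kronecker product play symmetric roles. We use this to turn a problem with one spare equation into a problem on $Y$ with many. The reference measure $\rho>0$ is now generic. It is fixed and known, and is not counted among the parameters.

We use Rado's theorem [18] in the following form. For subspaces $E_x$, $x\in X$, of a finite-dimensional vector space, the largest rank of a selection $e_x\in E_x$ is
$$\min_{S\subseteq X}\Big(|X\setminus S|+\dim\sum_{x\in S}E_x\Big).$$

**Theorem 23.** Let $Y$ be a product of $m\ge n_0(1/2,q,k)$ sets with between $2$ and $q$ elements. Let $H=V_\Gamma(Y)$, where $\Gamma$ contains all vertices and has faces of size at most $k$. Let $X$ be any finite set with $2|X|\dim H\le|Y|$. Suppose that $F\subseteq\mathbb R^X\otimes H$ has dimension $d$ and contains the constants and $\beta\otimes V_1(Y)$ for some injective $\beta\in\mathbb R^X$. Put $r(S)=\dim F|_{S\times Y}$. Then the following hold for almost every $\rho>0$.

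- We have $\dim\mathcal M_F=\min_{S\subseteq X}\big(|X\setminus S|+r(S)\big)-1$.
- Suppose that $|X\setminus S|+r(S)>d$ for every $S\ne X$, and that no function $u(\cdot,y)$ with $u\in F$ has exactly two nonzero entries. Then almost every $f$ is the only parameter with marginal $\Phi(f)$.

*Proof.* Regard $G=\mathbb R^X\otimes H$ as a coupled family with visible set $Y$ and hidden set $X$. By Proposition 20 it is regular at a point $\beta\otimes\alpha\in F$, for any chosen reference weights on $X$. In particular, for almost every $f\in F$ the sum $\sum_xHe^{f(x,\cdot)}$ is direct. For such $f$, the linear map
$$\rho\mapsto(w_x)_{x\in X}\in(H^*)^X,\qquad w_x(h)=\sum_y\rho(y)h(y)e^{f(x,y)},\tag{3}$$
is onto.

Row $x$ of the original Jacobian $J_f$ is $u\mapsto w_x(u(x,\cdot))$. The rows are therefore independent generic elements of subspaces $E_x\subseteq F^*$ with $\dim\sum_{x\in S}E_x=r(S)$. Rado's theorem and Fubini's theorem give the first item.

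Under the hypotheses of the second item, Rado's theorem shows that the generic Jacobian has rank $d$ even after any one row is deleted. Hence $T_f^\perp$ contains a vector without zero entries.

Suppose that the pairs $(\rho,f)$ admitting a second parameter have positive measure. Lemma 6 gives an open set $O$ of such pairs and an analytic map $\varphi(\rho,f)\ne f$ with $\Phi_\rho(\varphi)=\Phi_\rho(f)$. Shrink $O$ so that the generic properties above hold throughout.

Differentiating in $f$ gives $T_f\subseteq T_\varphi$. These spaces are equal because $\dim T_f=d$. Differentiating in $\rho(y)$ gives $e^{f(\cdot,y)}-e^{\varphi(\cdot,y)}\in T_\varphi$. Thus every $\omega\in T_f^\perp$ satisfies
$$\sum_x\omega_xe^{f(x,y)}=\sum_x\omega_xe^{\varphi(x,y)}\qquad\text{for all }y.\tag{4}$$

Fix $(\rho^0,f^0)\in O$ and $\omega^0\in T_{f^0}^\perp$ without zero entries. Let $(f,\omega)$ be close to $(f^0,\omega^0)$. Since (3) is onto, there is $\rho$ close to $\rho^0$ with $w_x=(\omega^0_x/\omega_x)w_x^0$ for all $x$. For this $\rho$ we have $\omega\in T_f^\perp$. Consequently, for an open set of pairs $(f,\omega)$, equation (4) has a solution $\varphi\in F$ different from $f$.

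Put $v=\log|\omega|$. Equation (4) says that $f+v$ and $\varphi+v$ have the same marginal on $Y$ in the family $F+\mathbb R^X$, with reference weights $\operatorname{sign}\omega^0$ on $X$. This family lies in $G$, so it is identifiable by Lemma 5, Proposition 20 and Theorem 7. For almost all of our pairs there are therefore permutations $\tau_y$ of $X$ with
$$\varphi(x,y)+v(x)=f(\tau_yx,y)+v(\tau_yx).$$

Since $\varphi\ne f$, some $\tau_y$ is not the identity. Hence, for one fixed $y$ and one fixed permutation $\sigma\ne\mathrm{id}$, the condition
$$f(\sigma\,\cdot,y)+v\circ\sigma-v\in\{u(\cdot,y):u\in F\}$$
holds on a set of pairs $(f,v)$ of positive measure. It is linear, so it holds for all $(f,v)$. Take $f=0$ and $v=\delta_x$ with $\sigma x\ne x$. The result has exactly two nonzero entries, a contradiction. ∎

For a Kronecker family with such a hidden factor and any visible factor, we have $r(S)=b\operatorname{rank}A_S$. For almost every $\rho$, therefore,
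$$\dim\mathcal M_{A\otimes B}=\min_{S\subseteq X}\big(|X\setminus S|+b\operatorname{rank}A_S\big)-1.$$
Moreover, the family is identifiable if $A$ retains $b$ disjoint bases after any one column is deleted. In that case $|X\setminus S|\ge1+b(a-\operatorname{rank}A_S)$ for $S\ne X$. This gives the first hypothesis of the second item. Applied to the zero set of a nonzero element of $L$, it gives the other.

For hierarchical models the size condition on $Y$ disappears.

**Theorem 24.** Fix $q$ and $k$, and let $n$ be sufficiently large. Consider a hierarchical model on $n$ visible variables and any number $m$ of hidden variables, each with between $2$ and $q$ states. Suppose that its complex contains all visible–hidden edges and has faces of size at most $k$. Let $F$ be its space of sufficient statistics, and put $d=\dim F$. Then the following hold for almost every reference measure $\rho$ on the hidden states.

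- We have $\dim\mathcal M_F=\min\{d,|X|\}-1$.
- The family is identifiable if $d<|X|$, and it is not identifiable if $d>|X|$.

*Proof.* The case $m=0$ is immediate. If $m\ge1$ and $d\le|X|/2$, use Proposition 20 and Theorem 21.

Otherwise $2^{n-1}<d\le(q(n+m)+1)^k$, which forces $m\ge n$ for large $n$. Let $H$ be the hierarchical space of the hidden faces. Then
$$2|X|\dim H\le4d^2\le4(2qm+1)^{2k}\le2^m\le|Y|,$$
so Theorem 23 applies.

Order $X$, and let $c_x$ be the increase of $r$ when $x$ is added to its predecessors. Submodularity gives $r(S)\ge\sum_{x\in S}c_x$, and we have $\sum_xc_x=d$. The function $r$ is invariant under the translations of $X=\prod_i\mathbb Z/|X_i|\mathbb Z$. Averaging over them gives $r(S)\ge d|S|/|X|$. Hence
$$|X\setminus S|+r(S)\ge\Big(1-\frac{|S|}{|X|}\Big)|X|+\frac{|S|}{|X|}\,d.$$
The minimum of the left side is therefore $\min\{d,|X|\}$. If $d<|X|$, the left side exceeds $d$ for every $S\ne X$.

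Finally, a nonzero element of $V_k(X)$ restricts to a nonzero polynomial of degree at most $k$ on some binary $n$-cube in $X$. It thus has at least $2^{n-k}>2$ nonzero entries. ∎

## 9 Conclusion

We have shown that the conductor of a tangent space determines the hidden part of a marginal model. For Kronecker products, both this criterion and the lower bound on the dimension reduce to mixtures. For coupled hierarchical models, the number of parameters decides identifiability: asymptotically for every reference measure, and exactly, apart from the case $d=|X|$, for almost every one.

The main open problem is whether the uniform reference measure satisfies Theorem 24. The conductor alone cannot prove this. For a regular Kronecker family we have
$$b=\dim(T_f:L)\ge|X|-a(|X|-ab)$$
whenever $L:L$ consists of the constants, and this forces $(a+1)b\le|X|$. Corollary 14 comes within $a^2$ of the resulting bound on $b$.

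The value of $n_0$ obtained in Section 6 is very large, and a practical bound would be useful. It would also be interesting to treat sparse visible–hidden graphs, where subsets of the variables impose their own parameter counts.

## Appendix A. Orderings with Independent Blocks

Call a set of states *independent* if its evaluation functionals on $V_1$ are linearly independent.

**Lemma 25.** Fix $c$ and $q$. Let $X$ be a product of $n$ sets with between $2$ and $q$ elements, and put $N=|X|$. There is an injective $\alpha\in V_1(X)$ with the following property. If the states are sorted by $\alpha$ and cut into $\lfloor N/c\rfloor$ blocks of $c$ consecutive states, then all but $o(N)$ blocks are independent, uniformly as $n\to\infty$.

*Proof.* Put $\alpha(x)=\sum_i\zeta_{i,x_i}$, where $\zeta_{i,0}=0$ and the other coefficients are independent and uniform on $[0,1]$. Almost surely $\alpha$ is injective. Its values lie in $[0,n]$, so at most $N/n$ blocks have diameter greater than $\Delta=n^2/N$.

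Every other dependent block contains a minimal dependent set $x^0,\dots,x^j$ of diameter at most $\Delta$, with $2\le j<c$. Its relation $(\kappa_0,\dots,\kappa_j)$ has nonzero entries that sum to zero. It spans the kernel of a zero-one matrix with at most $c$ columns, so there are $O_c(1)$ possibilities up to scale.

Fix $\kappa$. In each coordinate $i$ we need $\sum_t\kappa_t\delta_{x_i^t}=0$. Thus $x_i^1,\dots,x_i^j$ determine $x_i^0$. Not every choice of these $j$ values can be completed. Otherwise, the choices with a single entry $1$ and all other entries $0$ would give $\kappa_t=-\kappa_0$ for every $t\ge1$, contradicting $\sum_t\kappa_t=0$. The number of minimal dependent sets of size $j+1$ is therefore at most
$$O_c(1)\prod_i(|X_i|^j-1)\le O_c(1)\,N^j(1-q^{-c})^n.$$

In each such set, $x^1,\dots,x^j$ are independent. The $j-1$ differences $\alpha(x^t)-\alpha(x^1)$ are thus linearly independent integer forms in the coefficients $\zeta$. Their matrix has a maximal minor of absolute value at least one, so their joint density is at most one. The set has diameter at most $\Delta$ with probability at most $(2\Delta)^{j-1}$.

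The expected number of dependent blocks of diameter at most $\Delta$ is consequently
$$O_c\big(Nn^{2c}(1-q^{-c})^n\big)=o(N).\qquad∎$$
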